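# A Short Proof of a Corrected Full Spark Criterion for 2-D Fourier Sampling on a Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the criterion of Biswas, Dasgupta, Jacob and Mudumbai for full spark when the Fourier transform of an $N\times N$ array, $N\ge2$, is sampled on a line through the origin with rational slope $L/M$. The first coordinates of the samples are $ps$, $s\in S$, where $p$ is an integer and $S$ selects at least two rows of the $MN$-point DFT matrix that form a full spark matrix. For coprime $L$ and $M\ge 1$, we show that the observation matrix has full spark if and only if $\gcd(p,N)=1$ and $M/\gcd(p,M)\ge N$. The proof takes a few lines and uses only the order of a root of unity. The published condition, $\gcd(p,MN)=1$ and $M\ge N$, is sufficient, but a $2\times9$ example shows that it is not necessary. We determine exactly when it is necessary as well.**

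***Index Terms*—Full spark, compressed sensing, two dimensional Fourier sampling, roots of unity**

## I. Introduction

This paper gives a short proof of a full spark criterion for 2-D Fourier samples taken on a line. The spark of a matrix $\boldsymbol A$ is the least size of a linearly dependent set of its columns, or $\infty$ if there is no such set. A matrix with $r$ rows has *full spark* if its spark exceeds $r$. When there are more columns than rows, this says that the spark is $r+1$. The notion matters in compressed sensing because $\boldsymbol{Ax}$ determines every $k$-sparse $\boldsymbol x$ exactly when $\text{spark}(\boldsymbol A)>2k$ [2].

Full spark submatrices of the 1-D DFT matrix are studied in [3] and [4]. Biswas, Dasgupta, Jacob and Mudumbai [1] carried the question to two dimensions. Their main result, [1, Theorem 5.1], concerns an $N\times N$ array sampled on a line of slope $L/M$, in lowest terms, at first coordinates $ps$, $s\in S$. Assuming that the rows $S$ of the $MN$-point DFT matrix have full spark, it asserts that the observation matrix has full spark if and only if

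$$\gcd(p,MN)=1\quad\text{and}\quad M\ge N. \tag{I.1}$$

The argument in [1] combines a Diophantine analysis of two columns, a pigeonhole count, a Vandermonde lemma, and two theorems on dilating the row set of a 1-D DFT matrix. We know of no other proof.

We replace these steps by one observation. Each column is described by a root of unity, and when $\gcd(p,N)=1$ these roots form $N$ regular $N$-gons, any two of which are equal or disjoint. Under the same assumption on $S$, and with $|S|\ge2$, this gives the exact criterion

$$\gcd(p,N)=1\quad\text{and}\quad \frac{M}{\gcd(p,M)}\ge N. \tag{I.2}$$

Conditions (I.1) and (I.2) differ, and **[1, Theorem 5.1] is false as printed**: full spark does not force $\gcd(p,M)=1$. We prove everything else that it asserts for $|S|\ge 2$, namely the sufficiency of (I.1) and the necessity of $M\ge N$ and of $\gcd(p,N)=1$.

Section II recalls related ideas and Section III fixes notation. Sections IV and V contain the proof, which relies on no cited result. Section V also gives the counterexample. Section VI supplies a brief proof of the known result for rectangular grids, and Section VII concludes.

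## II. Background

Sampling on lines in frequency space is natural in MRI, where one excitation yields one line of data [1]. That a single line of suitable slope turns a 2-D transform into a 1-D transform is classical; see Mersereau and Oppenheim [5]. The same reduction underlies sampling on rank-1 lattices, where one requires a linear form to be injective modulo the lattice size (see, e.g., [6]). Related injectivity conditions appear in the index maps of Burrus [7]. The use of the $MN$-point DFT in the present problem is due to [1].

Two devices in our proof are also borrowed. Moving a multiplier from the row indices to the column indices is how Alexeev, Cahill and Mixon prove [3, Theorem 4(ii)]. Grouping roots of unity by their $N$-th powers is familiar from the fast Fourier transform [8]. Our contribution is to combine them so that $p$ and the slope are handled in a single step, which both shortens the proof and corrects the criterion.

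## III. Notation and Preliminaries

Let $j=\sqrt{-1}$ and $\mathbb Z_Q=\{0,\dots,Q-1\}$. For $S\subset\mathbb Z_Q$, the rows $S$ of the $Q$-point DFT matrix form

$$\boldsymbol W_Q(S)=\left[e^{j2\pi sc/Q}\right]_{s\in S,\;c\in\mathbb Z_Q}.$$

Fix integers $N\ge2$, $M\ge1$, $L$ and $p$, and a set $S\subset\mathbb Z_{MN}$. Sampling at the frequencies $(ps,\;psL/M)$, $s\in S$, gives the observation matrix

$$\boldsymbol A=\left[\exp\left(j\frac{2\pi\, ps\,(Mn_1+Ln_2)}{MN}\right)\right]_{s\in S,\;(n_1,n_2)\in\mathbb Z_N^2}. \tag{III.1}$$

In [1] this matrix is written $\boldsymbol W^{(2)}(K(L,M,pS))$. The definition of the line there asks that the first coordinates lie in $\mathbb Z_N$. We do not need this restriction, but our counterexample obeys it.

We assume $|S|\ge2$, as does [1, Theorem 4.3], on which the proof in [1] rests. A single row of (III.1) has no zero entry and so always has full spark.

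The only arithmetic we use is that, for integers $a$ and $b\ge1$, the number $e^{j2\pi a/b}$ has multiplicative order $b/\gcd(a,b)$.

## IV. Spark of Matrices Built from Columns of $\boldsymbol W_Q(S)$

The linear algebra in the problem is confined to the following lemma. For consecutive $S$ it is the usual fact about Vandermonde matrices [3, Lemma 2].

**Lemma 4.1:** Suppose $\boldsymbol W_Q(S)$ has full spark and $|S|\ge2$. Let $z_1,\dots,z_m$ be $Q$-th roots of unity. If they are distinct, the matrix with columns $[z_i^{\,s}]_{s\in S}$ has full spark. Otherwise it has spark $2$, and does not have full spark.

*Proof:* If $z_i=e^{j2\pi c/Q}$ with $c\in\mathbb Z_Q$, then $[z_i^{\,s}]_{s\in S}$ is column $c$ of $\boldsymbol W_Q(S)$. Distinct $z_i$ thus select different columns of a full spark matrix. A repeated $z_i$ gives two equal columns, and no column is zero, so the spark is $2\le|S|$. ∎

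## V. Spark on a Line of Rational Slope

We now prove the main result. The fraction $L/M$ need not be in lowest terms.

**Theorem 5.1:** Let $N\ge2$, $M\ge1$, $L$ and $p$ be integers. Let $S\subset\mathbb Z_{MN}$ with $|S|\ge2$, and suppose $\boldsymbol W_{MN}(S)$ has full spark. Then $\boldsymbol A$ in (III.1) has full spark if and only if

$$\gcd(p,N)=1\quad\text{and}\quad\frac{M}{\gcd(pL,M)}\ge N. \tag{V.1}$$

Otherwise $\text{spark}(\boldsymbol A)=2$.

*Proof:* Put $\alpha=e^{j2\pi p/N}$ and $\beta=e^{j2\pi pL/(MN)}$. Column $(n_1,n_2)$ of $\boldsymbol A$ is $[z^s]_{s\in S}$, where $z=\alpha^{n_1}\beta^{n_2}$ is an $MN$-th root of unity. By Lemma 4.1, it suffices to show that these $N^2$ numbers are distinct exactly when (V.1) holds.

If $\gcd(p,N)>1$, then $\alpha$ has order less than $N$, and a repetition already occurs with $n_2=0$.

If $\gcd(p,N)=1$, then for fixed $n_2$ the numbers $\alpha^{n_1}\beta^{n_2}$ are precisely the $N$ different $N$-th roots of $\gamma^{n_2}$, where

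$$\gamma=\beta^N=e^{j2\pi pL/M}.$$

So all $N^2$ numbers are distinct if and only if $1,\gamma,\dots,\gamma^{N-1}$ are distinct. This says that the order $M/\gcd(pL,M)$ of $\gamma$ is at least $N$. ∎

For coprime $L$ and $M$ we have $\gcd(pL,M)=\gcd(p,M)$, and (V.1) becomes (I.2). For an integer slope, $M$ divides $L$ and (V.1) fails, which recovers the conclusion of [1] that such lines cannot give full spark.

The next example can be checked without the theorem. It shows that (I.1) is not necessary.

**Example 5.1:** Take $N=3$, $M=6$, $L=1$, $p=2$ and $S=\{0,1\}$. The columns of $\boldsymbol W_{18}(S)$ are $[1,\zeta]^\top$ with distinct $\zeta$, so it has full spark. Also $pS=\{0,2\}\subset\mathbb Z_3$. The frequencies are $(0,0)$ and $(2,1/3)$, and $\boldsymbol A$ has columns

$$\begin{bmatrix}1\\ e^{j2\pi(6n_1+n_2)/9}\end{bmatrix},\qquad (n_1,n_2)\in\mathbb Z_3^2.$$

For $n_2=0,1,2$, the residues of $6n_1+n_2$ modulo $9$ are $\{0,6,3\}$, $\{1,7,4\}$ and $\{2,8,5\}$. All nine are different, so any two columns are independent. Thus $\boldsymbol A$ has full spark, although $\gcd(p,MN)=2$.

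The example locates the gap in [1]. When $\gcd(p,MN)>1$, the matrix $\boldsymbol W_{MN}(pS)$ does have equal columns, but $\boldsymbol A$ keeps only some of its columns and may contain no equal pair.

Nor is the failure special to two rows. Take any odd $N\ge3$, with $M=2N$, $L=1$, $p=2$ and $S=\mathbb Z_r$, where $2\le r\le (N+1)/2$. Then $pS\subset\mathbb Z_N$, and $\boldsymbol W_{MN}(S)$ has full spark because it is a Vandermonde matrix with distinct nodes. Here (V.1) holds and (I.1) fails.

We close the section by stating exactly how much of the published criterion is valid.

**Corollary 5.1:** Under the hypotheses of Theorem 5.1, let $L$ and $M$ be coprime.

(i) If (I.1) holds, then $\boldsymbol A$ has full spark.

(ii) If $\boldsymbol A$ has full spark, then $M\ge N$ and $\gcd(p,N)=1$.

(iii) For fixed $N,M,L,S$, full spark is equivalent to (I.1) for every integer $p$ if and only if there is no prime $\ell$ with $\ell\mid M$, $\ell\nmid N$ and $M\ge \ell N$.

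*Proof:* Full spark is equivalent to (I.2), which gives (i) and (ii). If such a prime $\ell$ exists, then $p=\ell$ satisfies (I.2) but not (I.1). Conversely, suppose $p$ satisfies (I.2) but not (I.1). Then $d=\gcd(p,M)>1$. Any prime $\ell$ dividing $d$ divides $M$. It also divides $p$, so it does not divide $N$. Finally, $M/\ell\ge M/d\ge N$. ∎

In particular, for $|S|\ge2$ the published criterion is correct when $M<2N$, and when every prime factor of $M$ divides $N$. By (i) and (ii) it is also correct for every $p$ coprime to $M$.

## VI. Spark on a Rectangular Grid

Sampling on a rectangular grid gives, up to permutations, a Kronecker product of two 1-D Fourier matrices. The second result of [1], its Theorem 6.1, is contained in the formula below. The formula is not new: Jokar and Mehrmann [9, Theorem 3.1] proved it for real matrices with normalized columns. For completeness we give a compact version of the argument in [1] and [9].

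**Theorem 6.1:** For complex matrices $\boldsymbol B$ and $\boldsymbol C$,

$$\text{spark}(\boldsymbol B\otimes\boldsymbol C)=\min\{\text{spark}(\boldsymbol B),\text{spark}(\boldsymbol C)\}.$$

*Proof:* Since $(\boldsymbol B\otimes\boldsymbol C)\,\text{vec}(\boldsymbol X)=\text{vec}(\boldsymbol{CXB}^\top)$, the left side is the least number of nonzero entries in a nonzero solution of $\boldsymbol{CXB}^\top=\boldsymbol 0$. A null vector of $\boldsymbol C$ placed in one column of $\boldsymbol X$, with zeros elsewhere, is a solution. So is a null vector of $\boldsymbol B$ placed in one row. Hence the left side is at most the right.

Now let $\boldsymbol X\ne\boldsymbol 0$ have $q$ nonzero entries, with $q$ below both sparks. Its columns are $q$-sparse, so $\boldsymbol{CX}\ne\boldsymbol 0$. It has at most $q$ nonzero columns, so the rows of $\boldsymbol{CX}$ are $q$-sparse. Hence $\boldsymbol{CXB}^\top\ne\boldsymbol 0$. ∎

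## VII. Conclusion

Provided that $\boldsymbol W_{MN}(S)$ has full spark and $|S|\ge2$, full spark on a line is decided by the orders of two roots of unity: $e^{j2\pi p/N}$ must have order $N$, and $e^{j2\pi pL/M}$ must have order at least $N$. This gives a short proof of the valid parts of [1, Theorem 5.1] and corrects the remaining part. The problem of sampling on several lines, posed in [1], is not addressed by our argument.
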